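\documentclass[conference, 10pt, letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}_Y}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{Wasserstein GAN Performs PCA:\\ A Cauchy--Schwarz Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian data with a linear generator is a standard test case for Generative Adversarial Networks (GANs). A theorem of Cho and Suh states that in this case the population Wasserstein GAN is solved by Principal Component Analysis (PCA). We give a short, self-contained proof. We pair the transport error with one explicit random vector and apply the Cauchy--Schwarz inequality. The resulting chain of inequalities gives the optimal value, and its equality case gives every optimal generator, with repeated eigenvalues allowed. The proof needs no optimality condition, no eigenvalue interlacing, and no diagonalization of any matrix other than the data covariance. It also avoids a uniqueness claim used in the original proof, which we show can fail for Gaussian data.
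\end{abstract}

\section{Introduction}
\label{section:Introduction}

A GAN~\cite{GAN} fits a generator to data by minimizing a discrepancy between two distributions. For Wasserstein GAN (WGAN)~\cite{WGAN}, the discrepancy is the first-order Wasserstein distance. Suppose that the data are Gaussian in dimension $d$, and that the generator is a linear map of a Gaussian input in dimension $r\le d$. Cho and Suh~\cite[Theorem~1]{ChoSuh} identified the optimal generator: it keeps the $r$ leading principal components of the data.

The difficulty is that the cost is a norm and not a squared norm, so it does not split into a sum over directions. The proof in~\cite{ChoSuh} reduces the problem to the subspace-fitting problem of Ding \emph{et al.}~\cite{Ding}. It then checks that PCA satisfies a fixed-point condition, by diagonalizing a reweighted covariance matrix and ordering its eigenvalues with two applications of Jensen's inequality. To conclude, it cites~\cite{Ding} for the uniqueness of the fixed point.

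This paper takes a more direct route. We bound the norm from below by an inner product with a test vector, and an inner product does split over directions. We build the test vector from a triangular orthonormal system, so that each term of the sum is controlled by an average of numbers that are all large enough. Beyond the diagonal form of the data covariance, the argument uses three facts: a homogeneous linear system with more unknowns than equations has a nonzero solution; an odd function of a symmetric random variable has mean zero; and the Cauchy--Schwarz inequality.

{\bf Related work: } Feizi \emph{et al.}~\cite{Feizi} proved the analogous theorem for the second-order Wasserstein distance. Our upper bound, which couples the data with its projection, is taken from~\cite{Feizi} and~\cite{ChoSuh}. Neumayer \emph{et al.}~\cite[Section~4]{Neumayer} showed with a two-point data set that the uniqueness claim of~\cite{Ding} is incorrect.

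We know of no other published proof of the first-order theorem, but one can be assembled from known results. The closest is that of Boente \emph{et al.}~\cite{Boente}, who established a stochastic optimality property of principal subspaces for elliptical distributions. The optimal value can also be deduced from Mirsky's low-rank approximation theorem~\cite{Mirsky}, because $\mathbf{A}\mapsto\E\|\mathbf{A}Z\|$ is an orthogonally invariant matrix norm when $Z$ is standard Gaussian. Each of these results contains the main difficulty, and we use neither. Section~\ref{section:Discussion} compares our proof with the interlacing argument that underlies results of this kind.

Two of our ingredients are familiar. Choosing vectors inside a chain of eigenspaces by counting dimensions is the device behind the Courant--Fischer theorem and Wielandt's extremal principle~\cite{Wielandt,Bhatia}. Removing cross terms by a change of sign is standard, and~\cite{ChoSuh} does this as well. Our contribution is the test vector that combines them and treats the transport problem and its equality case at once.

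\section{GAN Architecture}
\label{section:Architecture}

We keep the notation of~\cite{ChoSuh}. The data vector is $Y\sim\mathcal{N}(\mathbf{0},\bK)$ in $\mathbb{R}^d$, and the latent vector is $X\sim\mathcal{N}(\mathbf{0},\mathbf{I}_r)$. A generator is a matrix $\bG\in\mathbb{R}^{d\times r}$ of any rank. Its output $\tilde Y=\bG X$ has law $\mathcal{N}(\mathbf{0},\bG\bG^T)$. We write $\|\cdot\|$ for the Euclidean norm.

Let $\sigma_1\ge\cdots\ge\sigma_d$ be the square roots of the eigenvalues of $\bK$. We call $\bG$ an \emph{$r$-PCA solution} if
\begin{align*}
\bG\bG^T=\sum_{i=1}^r\sigma_i^2\,\bv_i\bv_i^T
\end{align*}
for some orthonormal basis $\bv_1,\dots,\bv_d$ with $\bK\bv_i=\sigma_i^2\bv_i$. Equivalently, $\tilde Y$ has the law of the orthogonal projection of $Y$ onto a \emph{principal subspace} ${\sf span}(\bv_1,\dots,\bv_r)$. This law is unique unless $r<d$ and $\sigma_r=\sigma_{r+1}$.

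\section{Wasserstein GAN}
\label{section:WGAN}

The population WGAN problem is
\begin{align}
\label{eq:WGAN}
\min_{\bG}W(\PP_Y,\PP_{\tilde Y}),\quad
W(\PP_Y,\PP_{\tilde Y}):=\min_{\PP_{Y,\tilde Y}}\E\|Y-\tilde Y\|.
\end{align}
The inner minimum runs over all couplings of the two laws. As the definition presumes, it is attained~\cite[Theorem~4.1]{Villani}.

\begin{theorem}
\label{theorem:main}
Suppose that $\bK$ has full rank and $r\le d$. A generator $\bG$ is optimal for~\eqref{eq:WGAN} if and only if it is an $r$-PCA solution. The optimal value is
\begin{align*}
w:=\E\sqrt{\textstyle\sum_{i>r}\sigma_i^2Z_i^2},\qquad Z\sim\mathcal{N}(\mathbf{0},\mathbf{I}_d).
\end{align*}
\end{theorem}

\begin{proof}
If $r=d$, the claim is that $W=0$ exactly when the two laws agree. So let $r<d$. Coupling $Y$ with its projection shows that every $r$-PCA solution has $W\le w$. Two statements remain:
\begin{itemize}
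\item[(i)] every generator has $W\ge w$;
\item[(ii)] a generator with $W=w$ is an $r$-PCA solution.
\end{itemize}
Fix $\bG$ and an optimal coupling $(Y,\tilde Y)$. Use an orthonormal eigenbasis of $\bK$ as coordinates, so that $Y=\bL Z$ with $\bL={\sf diag}(\sigma_1,\dots,\sigma_d)$ and $Z\sim\mathcal{N}(\mathbf{0},\mathbf{I}_d)$.

\emph{Proof of (i)}: For $i=r+1,\dots,d$ in turn, choose a unit vector $\bu_i$ that is supported on the first $i$ coordinates and is orthogonal to the $r$ columns of $\bG$ and to $\bu_{r+1},\dots,\bu_{i-1}$. This is possible because there are $i-1$ homogeneous equations in $i$ unknowns. The number $\bu_i^T\bL\bu_i$ is an average of $\sigma_1,\dots,\sigma_i$, weighted by the squared entries of $\bu_i$. Hence
\begin{align}
\label{eq:average}
\bu_i^T\bL\bu_i\ge\sigma_i,\ \text{with equality only if }\bL\bu_i=\sigma_i\bu_i.
\end{align}
Define the test vector
\begin{align*}
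Q:=\sum_{i>r}\sigma_i\xi_i\bu_i,\qquad \xi_i:=\bu_i^TZ.
\end{align*}
The $\xi_i$ are i.i.d.\ $\mathcal{N}(0,1)$, so $Q\ne\mathbf{0}$ almost surely and $\E\|Q\|=w$. Also $Q^T\tilde Y=0$, since $\tilde Y$ lies in the range of $\bG$. Therefore
\begin{align}
\E\|Y-\tilde Y\|
&\overset{(a)}{\ge}\E\left[\frac{Q^TY}{\|Q\|}\right]
=\sum_{i>r}\sigma_i\,\bu_i^T\bL\,\E\left[\frac{\xi_iZ}{\|Q\|}\right]\nonumber\\
&\overset{(b)}{=}\sum_{i>r}\sigma_i\,(\bu_i^T\bL\bu_i)\,\E\left[\frac{\xi_i^2}{\|Q\|}\right]\nonumber\\
&\overset{(c)}{\ge}\E\left[\frac{\sum_{i>r}\sigma_i^2\xi_i^2}{\|Q\|}\right]=\E\|Q\|=w.
\label{eq:chain}
\end{align}
All expectations are finite because $|\xi_i|/\|Q\|\le1/\sigma_i$. Step $(a)$ is the Cauchy--Schwarz inequality for $Q$ and $Y-\tilde Y$, and step $(c)$ is~\eqref{eq:average}. For step $(b)$, write $Z=\xi_i\bu_i+Z'$. Changing the sign of $\xi_i$ while keeping $Z'$ fixed is a reflection of $Z$. It preserves the law of $Z$ and the value of $\|Q\|$, so $\E[\xi_iZ'/\|Q\|]=\mathbf{0}$.

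\emph{Proof of (ii)}: If $W=w$, then $(a)$ and $(c)$ are equalities. Let $\mathcal{S}:=\{\bu_{r+1},\dots,\bu_d\}^\perp$. The weights $\sigma_i\E[\xi_i^2/\|Q\|]$ are positive, so equality in $(c)$ and~\eqref{eq:average} give $\bL\bu_i=\sigma_i\bu_i$ for every $i>r$. The $\bu_i$ are thus eigenvectors for the $d-r$ smallest eigenvalues of $\bK$, and $\mathcal{S}$ is a principal subspace. Equality in $(a)$ makes $Y-\tilde Y$ almost surely a multiple of $Q\in\mathcal{S}^\perp$. Since $\tilde Y\in\mathcal{S}$, the vector $\tilde Y$ is the orthogonal projection of $Y$ onto $\mathcal{S}$.
\end{proof}

\section{Discussion}
\label{section:Discussion}

The proof of Theorem~\ref{theorem:main} is complete and does not depend on anything in this section.

\emph{Comparison with interlacing}: The shortest alternative that we can assemble from known results has five steps.
\begin{enumerate}
\item Bound $\|Y-\tilde Y\|$ from below by $\|\mathbf{B}^TY\|$, where $\mathbf{B}$ has $d-r$ orthonormal columns orthogonal to the range of $\bG$.
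\item Diagonalize a second matrix, $\mathbf{B}^T\bK\mathbf{B}$, to write $\|\mathbf{B}^TY\|^2$ as a weighted sum of independent chi-squared variables.
\item Compare the weights with $\sigma_{r+1}^2,\dots,\sigma_d^2$ by Cauchy's interlacing theorem, which is usually derived from the Courant--Fischer theorem~\cite[Chapter~III]{Bhatia}.
\item Prove that equality in all these comparisons forces the range of $\mathbf{B}$ to be invariant under $\bK$. This is the equality case of Ky Fan's trace inequality, and it is not part of the interlacing statement.
\item Return to the first step to identify $\tilde Y$.
\end{enumerate}
Our proof has counterparts of the first and last steps, and it shares a dimension count with the proof of interlacing. The three matrix theorems in steps 2--4 are replaced by the average~\eqref{eq:average} and one change of sign. The reason is that the variables $\bu_i^TY$ need not be independent: their correlations never enter~\eqref{eq:chain}. We can therefore take the basis triangular, which makes both the inequality and its equality case immediate. Interlacing does give more, namely stochastic domination of the residual, but the theorem does not require it.

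\emph{The fixed-point condition}: The argument of~\cite{ChoSuh} assumes that only one subspace has an orthonormal basis $\mathbf{U}$ consisting of $r$ leading eigenvectors of
\begin{align*}
\mathbf{M}=\E\left[\frac{YY^T}{\|Y-\mathbf{U}\mathbf{U}^TY\|}\right].
\end{align*}
This can fail even for Gaussian data with $\sigma_r>\sigma_{r+1}$. Take $d=3$, $r=1$ and $Y=(sZ_1,Z_2,Z_3)^T$ with $1<s<2^{1/3}$, and let $\mathbf{U}=(0,0,1)^T$. By symmetry, $\mathbf{M}$ is diagonal. Its denominator lies between $\rho$ and $s\rho$, where $\rho:=(Z_1^2+Z_2^2)^{1/2}$. Since $\E[\rho]=\E[1/\rho]=\sqrt{\pi/2}=:\kappa$, we obtain
\begin{align*}
\max(M_{11},M_{22})\le\frac{s^2\kappa}{2}<\frac{\kappa}{s}\le M_{33}.
\end{align*}
So the third axis satisfies the condition, although the only principal subspace is the first axis. Checking the condition therefore does not certify optimality. The conclusion of~\cite{ChoSuh} is nevertheless correct, by Theorem~\ref{theorem:main}.

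\emph{Other orders}: The same test vector handles the Wasserstein distance of any order $1\le p<\infty$. Multiply the pointwise inequality behind $(a)$ by $\|Q\|^{p-1}$, which the reflections preserve. The steps of~\eqref{eq:chain} then give, for every coupling,
\begin{align*}
\E\big[\|Y-\tilde Y\|\,\|Q\|^{p-1}\big]\ge\E\|Q\|^p.
\end{align*}
H\"older's inequality yields $\E\|Y-\tilde Y\|^p\ge\E\|Q\|^p$, and the PCA coupling attains this value. Equality forces equality in $(a)$ and $(c)$, so the proof of (ii) applies unchanged. For $p=2$ this recovers~\cite[Theorem~1]{Feizi}.

\emph{Large samples}: Theorem~\ref{theorem:main} also describes the limit of the empirical problem. Let $\hat\PP_n$ be the empirical law of $n$ i.i.d.\ copies of $Y$, let $\bG_n$ minimize $W(\hat\PP_n,\PP_{\bG X})$, and put $F(\bG):=W(\PP_Y,\PP_{\bG X})$. The triangle inequality gives
\begin{align*}
F(\bG_n)\le w+2W(\hat\PP_n,\PP_Y).
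\end{align*}
Almost surely, $\hat\PP_n$ converges weakly to $\PP_Y$ and its first absolute moment converges too, which is equivalent to $W(\hat\PP_n,\PP_Y)\to0$~\cite[Theorem~6.9]{Villani}. We also have $F(\bG)\ge\E\|\bG X\|-\E\|Y\|$ and $|F(\bG)-F(\bG')|\le\E\|(\bG-\bG')X\|$. Hence, almost surely, the sequence $\bG_n$ is bounded and each of its limit points minimizes $F$, that is, is an $r$-PCA solution.

\section{Conclusion}

For Gaussian data and a linear generator, the minimizers of the population WGAN objective are exactly the $r$-PCA solutions. One test vector and the chain~\eqref{eq:chain} prove this for every full-rank covariance and every $r\le d$. With one more use of H\"older's inequality, the argument covers Wasserstein distances of all finite orders.

\end{document}
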